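# Joint Maximum Likelihood Estimation of Communities and Covariances in the Uniform-Block Model: Limit Laws and Exponential Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariance matrix with uniform blocks has a closed-form maximum likelihood estimator once the communities of variables are given. We ask what happens when the same likelihood is also used to choose the communities. Although the likelihood is bounded, its maximizer can be exponentially close to singular, because it is rewarded for solving a random number partitioning problem. Let $n$, $p$, and $K$ be the numbers of subjects, variables, and fitted communities. For fixed $n$ and one true community, the log-likelihood ratio equals $np\log K/(n-K+1)$ plus a term with an explicit Gumbel limit. For several true communities, we derive a variational formula for the maximum likelihood. It has a regular phase and a singular phase, and the singular phase can occur when $K$ is correct. When $\log p\ll n\ll p/\log p$, the correct $K$ gives exact recovery, whereas every larger $K$ gives collapse with an explicit exponent. This yields the minimal penalty for selecting $K$.

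## 1 Introduction

Features measured in genomics, proteomics, and imaging often fall into groups that are correlated with one another. Yang, Chen, and Chen (2023) model this pattern by a covariance matrix with uniform blocks. Given the partition, the maximum likelihood estimator averages the sample covariance matrix over the blocks and is the uniformly minimum variance unbiased estimator. Its spectrum is explicit (see also Archakov and Hansen, 2024). The partition itself comes from a separate algorithm, and Yang et al. close by proposing to unify the two steps.

The most direct unification maximizes the likelihood over partitions. We are not aware of any theory for this estimator. Chen, Tokdar, and Groh (2025) write down the profile likelihood, report without details that it favors singletons when the number of blocks is unrestricted, and adopt a Bayesian method instead. Recovery guarantees are available for other criteria (Bunea et al., 2020). For stochastic block models of networks, Hu et al. (2020) obtain consistency with a penalty linear in the number of nodes.

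With the number of blocks fixed, one might expect the estimator to behave like the classification likelihood estimator of cluster analysis (Bryant and Williamson, 1978). However, the uniform-block likelihood also contains the log-determinant of a $K\times K$ matrix. For one fixed partition, this term has order $n\log p$. Among exponentially many partitions, some have block sums that are almost linearly dependent, and the term then has order $p$.

Finding such partitions is related to random number partitioning. The optimal discrepancy and its limit law are known for scalars (Karmarkar et al., 1986; Borgs, Chayes, and Pittel, 2001). Costello (2009) and Turner, Meka, and Rigollet (2020) treat two-way partitions of Gaussian vectors. We borrow the moment method from these works. In our problem the partition has $K$ parts, the target is the set of rank-deficient matrices, and the discrepancy competes with the quality of the clustering.

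We make three contributions. First, we find the null limit law of the likelihood ratio, including its constant. Second, we find the limit of the maximum likelihood at a fixed sample size and exhibit a phase transition. Third, for a growing sample size, we determine the behavior of the estimator for every fixed $K$ and obtain the sharp penalty for model selection.

Section 2 defines the estimator and states the results. Section 3 evaluates them in examples, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 *The Model and the Joint Estimator*

Let $X=(x_1,\dots,x_p)$ be an $n\times p$ matrix with independent $N(0,\Sigma)$ rows. Variable $j$ belongs to community $\kappa_j\in\{1,\dots,K_0\}$, and
$$\Sigma_{ij}=b_{\kappa_i\kappa_j}+a_{\kappa_i}\mathbb I(i=j).$$
The numbers $a_l>0$ and the positive definite matrix $B=(b_{ll'})$ are fixed. Community $l$ has $\omega_lp+O(\sqrt p)$ members, where $\omega_l>0$. We can write
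$$x_j=z_{\kappa_j}+a_{\kappa_j}^{1/2}\varepsilon_j, \tag{1}$$
where $Z=(z_1,\dots,z_{K_0})$ has independent $N(0,B)$ rows, and the $\varepsilon_j\sim N(0,I_n)$ are independent of each other and of $Z$.

Fix $K\le n$. A *partition* $\sigma$ divides the variables into $K$ blocks of sizes $p_k\ge2$. Let $E_\sigma$ be its $p\times K$ membership matrix, let $M_\sigma=XE_\sigma$ be the matrix of block sums, and let $\bar x_k$ be the mean of block $k$. With $P=\operatorname{diag}(p_k)$, put
$$\widetilde a_k=\frac{\sum_{\sigma_j=k}|x_j-\bar x_k|^2}{n(p_k-1)},\qquad \widetilde\Delta_\sigma=\frac1nP^{-1/2}M_\sigma^\top M_\sigma P^{-1/2}.$$
The estimator $\widetilde\Sigma_\sigma$ of Yang et al. maximizes the likelihood over all positive definite uniform-block matrices with partition $\sigma$. Its eigenvalues are the $\widetilde a_k$, with multiplicities $p_k-1$, and those of $\widetilde\Delta_\sigma$ (Archakov and Hansen, 2024, Theorem 3). Up to a constant, the profile log-likelihood is therefore
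$$\ell(\sigma)=V(\sigma)+J(\sigma),\qquad V=-\frac n2\sum_k(p_k-1)\log\widetilde a_k,\qquad J=-\frac n2\log\det\widetilde\Delta_\sigma .$$

Almost surely, all these values are finite. Let $\widehat\sigma=\widehat\sigma_K$ maximize $\ell$, and let $\widehat\Sigma$, $\widehat\Delta$, and $\widehat\Omega=\widehat\Sigma^{-1}$ be the resulting estimators. All limits are taken as $p\to\infty$. We write $\|\cdot\|_{\mathrm S}$ and $\|\cdot\|_{\mathrm F}$ for the spectral and Frobenius norms, and set
$$m=K-1,\qquad \nu=n-K+1,\qquad T=n/\nu .$$
Here $\nu$ is the codimension of the rank-deficient $n\times K$ matrices.

### 2.2 *The Joint Estimator with a Fixed Sample Size*

In this subsection, $n\ge K\ge2$ are fixed. We first test one community against $K$ unknown communities, using $\log\Lambda=\ell(\widehat\sigma_K)-\ell(\widehat\sigma_1)$.

**Theorem 1 (Null limit law).** *Suppose $\Sigma=aI_p+b\mathbf 1\mathbf 1^\top$ with $a>0$ and $b\ge0$. For every real $t$,*
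$$\Pr\{T^{-1}\log\Lambda-p\log K\le t\}\to\exp(-\gamma_{n,K}e^{-t}),$$
*where*
$$\gamma_{n,K}=\frac{(n/m)^{mK/2}\{n/(2e)\}^{m\nu/2}}{K!\,\Gamma(1+\nu/2)}\prod_{i=1}^{m-1}\frac{\Gamma(i/2)}{\Gamma\{(\nu+i)/2\}} .$$
*Moreover, $\log\|\widehat\Omega\|_{\mathrm S}=2p\log K/\nu+O_P(\log p)$.*

The true precision matrix has norm $1/a$, so the error in estimating it grows exponentially with $p$.

For several communities, we condition on $Z$. Let $(\kappa,x)$ denote a generic variable, so that $\Pr(\kappa=l)=\omega_l$ and $x\mid\kappa\sim N(z_\kappa,a_\kappa I_n)$. Its mean $\bar z=\sum_l\omega_lz_l$ is almost surely nonzero. A *soft assignment* is a measurable probability vector $q=(q_1(x),\dots,q_K(x))$. Define
$$\pi_k=Eq_k,\qquad \mu_k=\frac{E(xq_k)}{\pi_k},\qquad \alpha_k=\frac{E(|x-\mu_k|^2q_k)}{n\pi_k},$$
$$F(q)=-\frac n2\sum_k\pi_k\log\alpha_k,\qquad H(q)=-E\sum_kq_k\log q_k ,$$
where empty classes contribute zero. We call $q$ *singular* if $M(q)=E(xq^\top)$ has rank less than $K$. Let
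$$\mathcal L_{\rm reg}=\sup_qF(q),\qquad \mathcal L_{\rm sing}=\sup_{q\text{ singular}}\{F(q)+TH(q)\}.$$

**Theorem 2 (Phase transition).** *The following statements hold conditionally on any $Z$ with $\bar z\ne0$.*

*(1) $\ell(\widehat\sigma)/p\to\max(\mathcal L_{\rm reg},\mathcal L_{\rm sing})$ in probability.*

*(2) In the regular phase $\mathcal L_{\rm reg}>\mathcal L_{\rm sing}$, we have $\|\widehat\Omega\|_{\mathrm S}=O_P(1)$.*

*(3) In the singular phase $\mathcal L_{\rm sing}>\mathcal L_{\rm reg}$, we have*
$$p^{-1}\log\|\widehat\Omega\|_{\mathrm S}\ge 2(\mathcal L_{\rm sing}-\mathcal L_{\rm reg})/(nK)-o_P(1).$$

The value $\mathcal L_{\rm reg}$ corresponds to ordinary clustering. In the singular phase, the likelihood instead rewards randomness in the assignment. About $e^{pH(q)}$ partitions resemble $q$, and the best of them comes within about $e^{-pH(q)/\nu}$ of a rank-deficient matrix. Both phases occur.

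**Corollary 1.** *Let $\bar z\neq0$.*

*(1) If $K>K_0$ and every $K\omega_l$ is an integer, the phase is singular.*

*(2) If all $a_l$ equal $a$, the phase is singular whenever $\sum_l\omega_l|z_l-\bar z|^2<2a(T-1)\log K$. This event has positive probability for every $B$, even when $K=K_0$.*

*(3) Let $Z=tZ_0$, where $Z_0$ has rank $K_0$. For all large $t$, the phase is regular if $K=K_0$ and singular if $K>K_0$.*

### 2.3 *The Joint Estimator with a Growing Sample Size*

We now allow $n\to\infty$, and write $\ell(\kappa)$ for the value of $\ell$ at the true partition. For $K\ge K_0$, define
$$h_K=\max\Big\{\sum_l\omega_l\log r_l:\ r_l\in\{1,2,\dots\},\ \sum_lr_l=K\Big\}.$$

**Theorem 3 (Exact recovery or collapse).** *Suppose $K$ is fixed, $\log p=o(n)$, and $n\log p=o(p)$.*

*(1) If $K<K_0$, there is $c>0$ such that $\ell(\widehat\sigma)\le\ell(\kappa)-cnp$ with probability tending to one.*

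*(2) If $K=K_0$, then $\widehat\sigma$ is the true partition with probability tending to one.*

*(3) If $K>K_0$, then, in probability,*
$$\frac{\ell(\widehat\sigma)-\ell(\kappa)}p\to h_K,\qquad \frac n{2p}\log\det\widehat\Delta\to-h_K .$$
*In particular, $\log\|\widehat\Omega\|_{\mathrm S}\ge\{2h_K/K-o_P(1)\}p/n$.*

To first order, the entire gain from overfitting comes from the determinant.

**Corollary 2 (Minimal penalty).** *Under the conditions of Theorem 3, let $\widehat K$ maximize $\ell(\widehat\sigma_K)-\lambda pK$ over $K\le K_{\max}$, where $K_{\max}>K_0$ is fixed. Put $\lambda_*=\max_l\omega_l\log2$. If $\lambda>\lambda_*$, then $\Pr(\widehat K=K_0)\to1$. If $\lambda<\lambda_*$, then $\Pr(\widehat K>K_0)\to1$. Every penalty of order $o(p)$, including AIC and BIC, selects $K_{\max}$ with probability tending to one.*

## 3 Numerical Examples

The following values are evaluations of the formulas above and are not simulation results.

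For $n=K=2$, Theorem 1 gives $\gamma_{2,2}=2/\sqrt{\pi e}$. The asymptotic 5% test rejects when $\log\Lambda>2(p\log2+2.59)$.

Next, keep $n=K=2$ and take two equal communities with $a_1=a_2=1$ and $B=I_2$. The fitted model is correct. The condition in Corollary 1(2) reads $|z_1-z_2|^2<8\log2$, so the estimator collapses with limiting probability at least $3/4$.

Finally, take five equal communities, as in the first simulation scenario of Yang et al., and let $n$ grow as in Theorem 3. Fitting six blocks gives $\det\widehat\Delta=2^{-(0.4+o_P(1))p/n}$, and fitting ten gives $2^{-(2+o_P(1))p/n}$. The minimal penalty is about $0.139p$ per block.

## 4 Discussion

For a given partition, the uniform-block estimator is stable. Searching over partitions can destroy this stability, even when the true communities are well separated. The cause is that the model requires only $\Sigma$ to be positive definite and permits an indefinite fitted $B$. Requiring $B\succeq0$ forces $\Sigma\succeq(\min_ka_k)I_p$ and removes this mechanism. In the regime of Theorem 3, one can instead keep the closed form and use any $\lambda>\log2$.

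Our results concern the global maximizer. Local search need not find it, and algorithmic obstructions are known for scalar number partitioning (Gamarnik and Kızıldağ, 2023). We have not treated the boundary $\mathcal L_{\rm reg}=\mathcal L_{\rm sing}$, a diverging $K$, or $n$ proportional to $p$.

## Supplementary Material

### A. Lemmas

The letters $c$ and $C$ denote positive constants. To prove convergence in probability, we may pass to a subsequence along which countably many given convergences hold almost surely, and then argue deterministically. We also use Hoeffding's inequality, which gives the bound $2e^{-2t^2/p}$ for a deviation $t$ of a binomial or hypergeometric count with at most $p$ draws.

Put $D(N)=\det(N^\top N)^{1/2}$. For $w\ne0$, let $D_w(N)$ be the same quantity for the restriction of $N$ to $w^\perp$, with $D_w=1$ if $N$ has one column. Then
$$D(N)=D_w(N)\operatorname{dist}(Nw/|w|,\,Nw^\perp). \tag{2}$$

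**Lemma 1.** *Fix $n$. If $N$ is a nonrandom $(n-1)\times m$ matrix and $g\sim N(0,t^2I_{n-1})$, then*
$$\Pr\{D(N+gw^\top)\le\epsilon\}\le C\{\epsilon/(t|w|D_w(N))\}^\nu .$$

*Proof.* Adding $gw^\top$ does not change the restriction to $w^\perp$. If $D_w(N)>0$, the distance in (2) is the norm of a $\nu$-dimensional Gaussian vector with covariance $t^2|w|^2I$. Bound its density. ∎

**Lemma 2.** *Fix $n$, $R$, and a finite set $\mathcal W\subset\mathbb R^m\setminus\{0\}$. Let the $(n-1)\times m$ matrix $N_0$ have largest singular value at most $p$ and smallest at most $R$. If $\epsilon\le e^{-cp}$ and $p$ is large, then*
$$\mathcal D=\{N:\ \|N-N_0\|_{\mathrm S}\le R+4,\ D(N)\le\epsilon,\ \min_{\mathcal W}D_w(N)\ge p^{-2}\}$$
*has volume at least $p^{-C}\epsilon^\nu$.*

*Proof.* Replace the smallest singular value of $N_0$ by zero, and add one to the others. Multiply on the right by a rotation within $1/p$ of the identity, chosen so that the unit null vector $v$ satisfies $|v^\top w|\ge c/p$ on $\mathcal W$. For the resulting matrix, $D_w$ equals $|v^\top w|/|w|$ times the product of the nonzero singular values. Since $D_w^2$ is a polynomial, $\min_{\mathcal W}D_w\ge p^{-2}$ on a surrounding ball of radius $p^{-C}$.

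Use an orthonormal basis ending in $v$, so that the last column of the center is zero. Let the first $m-1$ columns vary within half that radius. Let the last column vary within half that radius and within $\epsilon p^{-m}$ of their span. These matrices belong to $\mathcal D$. The span has codimension $\nu$, which gives the volume bound. ∎

For the next lemma, consider $L$ sets of the form $\{x:\alpha|x|^2+\beta^\top x\le\gamma\}$. Let $H_L(\sigma)$ be the empirical conditional entropy of $\sigma_j$ given $\kappa_j$ and the membership of $x_j$ in these sets, minimized over all choices of the sets.

**Lemma 3.** *Let $K\le n\le p$ and fix $L$. Conditionally on $Z$, with probability at least $1-1/p$, every partition satisfies*
$$J(\sigma)\le TpH_L(\sigma)+C_Ln\log p,$$
*where $C_L$ does not depend on $n$ or $Z$.*

*Proof.* The sets form a class of Vapnik–Chervonenkis dimension at most $n+2$. By Sauer's lemma, they produce at most $p^{Cn}$ membership arrays. For each array there are at most $p^C$ contingency tables against $\sigma$. A table with conditional entropy $H$ arises from at most $e^{pH}$ labelings. Thus $\sum_\sigma e^{-pH_L(\sigma)}\le p^{Cn}$ for all data.

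Put $t=\nu-1/p$. Fix $\sigma$, choose one column from each block, and condition on the other columns. By Gram–Schmidt, $D(M_\sigma)$ is a product of $K$ distances. Given the preceding columns, each distance is the norm of a shifted isotropic Gaussian vector of dimension $d\in[\nu,\nu+m]$ and variance at least $\min_l a_l$. Shifting increases this norm stochastically, and
$$E\chi_d^{-t}=2^{-t/2}\Gamma\{(d-t)/2\}/\Gamma(d/2)\le Cp .$$
Hence the conditional expectation of $D(M_\sigma)^{-t}$ is at most $p^{Cn}$.

Changing $K$ columns changes $pH_L(\sigma)$ by at most $C\log p$. It follows that
$$E\sum_\sigma e^{-pH_L(\sigma)}D(M_\sigma)^{-t}\le p^{Cn}.$$
Apply Markov's inequality, and use $J=-n\log D(M_\sigma)+O(n\log p)$, $H_L\le\log K$, and $T\le K$. ∎

We use Lemma 3 in the following form. Let $\xi_j$ be vectors of fixed dimension that, within each community, are affine functions of $(x_j,|x_j|^2)$. The coefficients may depend on the data. Suppose that the empirical law of $(\kappa_j,\xi_j,\sigma_j)$ converges to the law of $(\kappa,\xi,\sigma)$, where $\xi$ has a density. Apply the lemma to finite grids in $\xi$, and then refine the grids. Martingale convergence gives
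$$\limsup J/(Tp)\le H(\sigma\mid\kappa,\xi). \tag{3}$$

### B. Proof of Theorem 1

By scaling, take $a=1$. Condition on $s=X\mathbf 1$, which is independent of the centered data, and let $Q$ be an orthonormal basis of $s^\perp$. Let $U_\sigma$ be an orthonormal basis of the block-constant vectors orthogonal to $\mathbf 1$. Then $Y_\sigma=XU_\sigma$ is a standard Gaussian $n\times m$ matrix. With $N_\sigma=Q^\top Y_\sigma$,
$$\det\widetilde\Delta_\sigma=|s|^2D(N_\sigma)^2/(n^Kp). \tag{4}$$

Let $d_k=n(p_k-1)$ and $d=n(p-1)$. The variables $d_k\widetilde a_k\sim\chi^2_{d_k}$ are independent of each other and of $Y_\sigma$. The one-block estimate $\widetilde a$ satisfies $d\widetilde a=\sum_kd_k\widetilde a_k+\|Y_\sigma\|_{\mathrm F}^2$. Put $\psi(x)=x-1-\log x$ and $\beta_\sigma=\sum_kd_k\psi(\widetilde a_k)-d\psi(\widetilde a)$. Then
$$\ell(\sigma)-\ell(\widehat\sigma_1)=-n\log D(N_\sigma)+\tfrac12(\|Y_\sigma\|_{\mathrm F}^2+\beta_\sigma)+\tfrac{nm}2\log(n/e).$$
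Set $u=1/T<1$ and $y=e^{-t}(n/e)^{m\nu/2}$. We must find the probability that none of the events
$$\mathcal A_\sigma=\big\{D(N_\sigma)^\nu<yK^{-p}e^{u(\|Y_\sigma\|_{\mathrm F}^2+\beta_\sigma)/2}\big\}$$
occurs.

*Step 1: truncation.* By (2), $D(N_\sigma)=D_w\rho$, where $\rho\sim\chi_\nu$ is independent of $D_w$, and $D_w^2$ is a product of independent $\chi^2_{\nu+i}$ variables, $1\le i<m$. Thus
$$ED_w^{-\nu}=\prod_{i=1}^{m-1}\frac{\Gamma(i/2)}{2^{\nu/2}\Gamma\{(\nu+i)/2\}}<\infty,\qquad \Pr\{D(N_\sigma)\le\delta\}\le C\delta^\nu. \tag{5}$$

Let $R_\sigma=\|Y_\sigma\|_{\mathrm F}^2+\sum_kd_k\psi(\widetilde a_k)$, and fix $u'\in(u,1)$. Chernoff's bound gives $\Pr\{d_k\psi(\widetilde a_k)>x\}\le2e^{-x/2}$. Tilting by $e^{u'\|Y_\sigma\|_{\mathrm F}^2/2}$ only rescales $Y_\sigma$. Therefore
$$E[e^{u'R_\sigma/2};\,D(N_\sigma)\le\delta]\le C\delta^\nu$$
uniformly in $\sigma$ and $\delta$. Summing over unit intervals of $R_\sigma$ yields
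$$\Pr(\mathcal A_\sigma,\ R_\sigma>L)\le Ce^{-cL}K^{-p}. \tag{6}$$

A *contrast* is a vector $f\in\{0,\pm1\}^p$ with sum zero and at most four nonzero entries. Call $\sigma$ *generic* if $D_w(N_\sigma)\ge1/p$ for every nonzero $w=U_\sigma^\top f$ obtained from a contrast. There are boundedly many such $w$, and each has $|w|^2\ge1/p$. By (5) and dominated convergence, uniformly in $\sigma$,
$$\Pr\{D(N_\sigma)^\nu\le CK^{-p},\ \sigma\text{ not generic}\}=o(K^{-p}). \tag{7}$$

Let $\mathcal A'_\sigma$ be the event that $\mathcal A_\sigma$ occurs, $\|Y_\sigma\|_{\mathrm F}^2\le L$, $\beta_\sigma\le L$, and $\sigma$ is generic. It is contained in
$$\mathcal B_\sigma=\{D(N_\sigma)^\nu\le C_LK^{-p},\ \sigma\text{ generic}\},$$
which depends only on $N_\sigma$.

*Step 2: balanced tuples.* Call $(\sigma_1,\dots,\sigma_r)$ *balanced* if each of the $K^r$ cells of its common refinement has size within $K^{-r}p^{2/3}$ of $K^{-r}p$. All but a fraction $Ce^{-cp^{1/3}}$ of tuples are balanced. Their number is therefore $(1+o(1))(K^p/K!)^r$.

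The following estimates are uniform over balanced tuples. We have $U_{\sigma_i}^\top U_{\sigma_j}\to0$ for $i\ne j$. Hence the joint density of the $Y_{\sigma_i}$ is $1+o(1)$ times the product density on bounded sets. It is also bounded everywhere by a constant times a product of $N(0,2)$ densities. In particular, $\Pr(\bigcap_i\mathcal B_{\sigma_i})\le CK^{-pr}$.

The within-cell sums of squares are independent chi-square variables, independent of all the $Y_{\sigma_i}$. Given bounded values of the $Y_{\sigma_i}$, the between-cell sum of squares is $O_P(1)$. Expanding $\psi$ at one gives
$$\beta_{\sigma_i}=\sum_k(\zeta_{ik}-\bar\zeta_i)^2+o_P(1),$$
where $\zeta_{ik}$ is the standardized total of the within-cell sums of squares in block $k$ of $\sigma_i$, and $\bar\zeta_i$ is its average over $k$. The centered totals are the main effects of a balanced factorial layout. By the central limit theorem, the $\beta_{\sigma_i}$ converge conditionally to independent $\chi^2_m$ variables. The distribution functions converge uniformly, including over bounded values of the $Y_{\sigma_i}$.

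Integrating over a region of probability $O(K^{-pr})$ and using (7), we obtain
$$K^{pr}\Pr\Big(\bigcap_i\mathcal A'_{\sigma_i}\Big)\to\lambda_L^r .$$
To compute $\lambda_L$, write $\|Y_\sigma\|_{\mathrm F}^2=\rho^2+W$, where $(D_w,W)$ is independent of $\rho$. As $x\to0$, we have $\Pr(\rho^\nu<x)\sim x/\{2^{\nu/2}\Gamma(1+\nu/2)\}$. Dominated convergence gives
$$\lambda_L=\frac{y}{2^{\nu/2}\Gamma(1+\nu/2)}E\big[D_w^{-\nu}e^{u(W+\chi_m^2)/2};\ W\le L,\ \chi_m^2\le L\big].$$
The variable $W+\chi^2_m$ is the sum of the $m-1$ factors of $D_w^2$ and an independent chi-square variable, with $m(n+1)-\nu$ degrees of freedom in total. By rescaling, the untruncated expectation is $(1-u)^{-mK/2}ED_w^{-\nu}$. Since $1-u=m/n$, equation (5) shows that $\lambda_L\uparrow K!\,\gamma_{n,K}e^{-t}$ as $L\to\infty$.

*Step 3: unbalanced extensions.* Let $(\sigma_1,\dots,\sigma_r)$ be balanced, with $r\ge0$, and let $\tau$ differ from every $\sigma_i$. We claim that some contrast $f$ satisfies $U_{\sigma_i}^\top f=0$ for all $i$ and $U_\tau^\top f\ne0$.

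If $\tau$ splits a cell, take the difference of two variables that it separates within that cell. Otherwise, $\tau$ is a function on the full grid $\{1,\dots,K\}^r$ of cells. If a block indicator of $\tau$ has a nonzero mixed second difference, take one variable from each corner of the corresponding rectangle, with alternating signs.

In the remaining case, every block indicator is additive on the grid. An additive function with values in $\{0,1\}$ depends on at most one coordinate. The blocks are disjoint and nonempty, so they all depend on the same coordinate. Then $\tau$ equals some $\sigma_i$, a contradiction. This proves the claim.

Condition on $X(I-ff^\top/|f|^2)$, which determines $s$ and all the $N_{\sigma_i}$. Lemma 1, applied to the remaining Gaussian vector $Xf$, gives
$$\Pr\Big(\mathcal B_\tau\cap\bigcap_i\mathcal B_{\sigma_i}\Big)\le Cp^{3\nu/2}K^{-p(r+1)}.$$
The sum of these probabilities over unbalanced extended tuples is at most $Cp^{3\nu/2}e^{-cp^{1/3}}\to0$.

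*Step 4: the limit.* Let $\mathcal N$ count the events $\mathcal A'_\sigma$ that occur, and let $\mathcal N_r$ count the balanced ordered $r$-tuples among them, with $\mathcal N_0=1$. Step 2 gives $E\mathcal N_r\to(\lambda_L/K!)^r$. Step 3 shows that the nonnegative integer $\mathcal N_r(\mathcal N-r)-\mathcal N_{r+1}$ has expectation tending to zero.

Thus $\mathcal N_r=\mathcal N(\mathcal N-1)\cdots(\mathcal N-r+1)$ with probability tending to one. Also, $E\{\mathcal N_r(\mathcal N-r)\}=O(1)$ and $\mathcal N_r\le\mathcal N^r$, so $\mathcal N_r$ is uniformly integrable. Every subsequential limit of $\mathcal N$ therefore has factorial moments $(\lambda_L/K!)^r$ and is Poisson. Using (6) and (7) and letting $L\to\infty$ proves the limit law.

Now take $t$ very negative and then $L$ large. With probability as close to one as we wish, $\mathcal B_{\widehat\sigma}$ occurs and $R_{\widehat\sigma}\le L$. The latter bounds the $\widetilde a_k$ away from zero. By (5) and a union bound, $D(N_{\widehat\sigma})^\nu\ge K^{-p}/p$ with probability tending to one. The product of the $K-1$ largest eigenvalues of $\widehat\Delta$ is at least $|s|^2D_w^2/(n^mp)$, so it lies between $p^{-C}$ and $p^C$. Equation (4) gives the assertion about $\widehat\Omega$. ∎

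### C. Proof of Theorem 2

The definitions of $F$, $H$, and $M$ extend to any random probability vector $q$ jointly distributed with $x$. Since $x$ has a bounded density,
$$c\pi_k^{2/n}\le\alpha_k\le C/\pi_k. \tag{8}$$
Consequently, all three functionals are continuous under $L^1$ convergence of $q$.

*Step 1: the upper bound.* For any sequence of partitions, pass to a subsequence on which the empirical law of $(\kappa_j,x_j,\sigma_j)$ converges. Second moments also converge, because those of the $x_j$ do. Let $q_k(x)=\Pr(\sigma=k\mid x)$ in the limit. Then $M_\sigma/p\to M(q)$.

We claim that $V/p\to F(q)$. Only blocks of size $o(p)$ require an argument. For a fixed set $I$ of size $r\ge2$, write $\widetilde a_I$ for its within-block variance. Anderson's inequality and Chernoff's bound give
$$\Pr(\widetilde a_I\le t\min_la_l)\le(et)^{n(r-1)/2}.$$
By a union bound, with probability tending to one, every such set satisfies
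$$-\tfrac{n(r-1)}2\log\widetilde a_I\le Cr+\log\tbinom pr+3\log p .$$
Also, $\widetilde a_I\le Cp/r$. Blocks of size $o(p)$ therefore contribute $o(p)$, which proves the claim.

If $M(q)$ has full rank, then $J=O(\log p)$. Otherwise, (3) with $\xi=x$ gives $\limsup J/p\le TH(q)$. This proves the upper bound in part (1).

For the lower bound $\mathcal L_{\rm reg}$, draw labels independently from any $q$ with all $\pi_k>0$. Use the law of large numbers, the bound $J\ge-C\log p$, and the continuity of $F$. It remains to attain $F(q)+TH(q)$ for a given singular $q$.

*Step 2: approximating $q$.* Since $M(q)\mathbf 1=\bar z\ne0$, centering a null vector of $M(q)$ gives a unit vector $v\perp\mathbf 1$ with $M(q)v\in\mathbb R\bar z$.

For small $\delta>0$, split the noise in (1) to write $x=y+\delta g$, where $g\sim N(0,I_n)$ is independent of $y$. Write $X=Y+\delta G$ correspondingly. As $\delta\to0$, the law of $y$ converges to that of $x$ in total variation. Approximating $q$ by continuous functions and then rounding, we obtain finitely valued assignments $q^\delta$ with $E|q^\delta(y)-q(x)|\to0$.

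Choose a finitely valued $\varphi:\mathbb R^n\to\mathbb R^n$ such that $E\{x\varphi(x)^\top\}$ is invertible. For $\theta\in(0,1)$, define
$$q'=(1-\theta)q^\delta(y)+\theta\mathbf 1/K+v\,\varphi(y)^\top t,$$
where $t\in\mathbb R^n$ solves
$$E\{x\varphi(y)^\top\}\,t=(1-\theta)E[x\,v^\top\{q(x)-q^\delta(y)\}].$$
Then $t\to0$ as $\delta\to0$. For small $\delta$, the vector $q'$ is a finitely valued probability vector with entries at least $\theta/(2K)$, and $M(q')v\in\mathbb R\bar z$. Moreover, $q'\to q$ in $L^1$ as $\delta\to0$ and then $\theta\to0$. Fix $\theta$ and $\delta$ for now.

*Step 3: a family of partitions.* Group the variables into cells according to the value of $q'(y_j)$. Let $\mathcal F$ contain all labelings that divide each cell in the proportions given by that value, with one fixed rounding. Then $\log|\mathcal F|=pH(q')+o_P(p)$.

Let $\bar E$ be the average of $E_\sigma$ over $\mathcal F$. Let $s=X\mathbf 1$, and let $Q$ and $U$ be orthonormal bases of $s^\perp\subset\mathbb R^n$ and $\mathbf 1^\perp\subset\mathbb R^K$. Set
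$$N_\sigma=p^{-1/2}Q^\top XE_\sigma U,\qquad N_0=p^{-1/2}Q^\top X\bar EU .$$
Then $D(M_\sigma)=|s|K^{-1/2}p^{m/2}D(N_\sigma)$. By Chebyshev's inequality and the assumption on community sizes, $X\bar Ev$ is within $O_P(\sqrt p)$ of a multiple of $s$. Hence the smallest singular value of $N_0$ is $O_P(1)$, and the largest is $O_P(\sqrt p)$.

For large $R$, the following hold with probability as close to one as we wish.

- The matrix $N_0$ satisfies the assumptions of Lemma 2.
- For at least half of the labelings in $\mathcal F$, the block sums of $y_j$ and of $|y_j|^2$ are within $R\sqrt p$ of their averages over $\mathcal F$.

The second statement follows from the variance formula for sampling without replacement. Call this subfamily $\mathcal F'$. Since $\|G\|_{\mathrm F}^2/p\to n$, we have, uniformly over $\mathcal F'$,
$$V(\sigma)/p\ge F(q')-C_\theta\delta-o_P(1). \tag{9}$$

*Step 4: the second moment.* Condition on $Y$ and on the cell sums of $G$. This fixes $s$, $N_0$, and $\mathcal F'$. The matrices $G(E_\sigma-\bar E)$ are independent of the conditioning, because the columns of $E_\sigma-\bar E$ sum to zero on each cell. Thus, for $\sigma\in\mathcal F'$, the $N_\sigma-N_0$ are jointly Gaussian with bounded means. Their rows are independent, and the row cross-covariance for $\sigma$ and $\tau$ is
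$$\delta^2p^{-1}U^\top(E_\sigma-\bar E)^\top(E_\tau-\bar E)U .$$
For $\tau=\sigma$, this converges to a positive definite matrix. For a given $\sigma$, it has norm at most $p^{-1/3}$ for all but a fraction $Ce^{-cp^{1/3}}$ of the labelings $\tau$. Call such pairs *typical*.

Fix $\eta\in(0,H(q'))$ and put $\epsilon^\nu=e^{-p\{H(q')-\eta\}}$. Take $\mathcal D$ from Lemma 2 with $\mathcal W=\{U^\top(e_k-e_{k'}):k\neq k'\}$. Let $\mathcal N$ count the $\sigma\in\mathcal F'$ with $N_\sigma\in\mathcal D$. Each probability $P_\sigma=\Pr(N_\sigma\in\mathcal D)$ is within constant factors of the volume of $\mathcal D$, so $E\mathcal N\to\infty$.

For a typical pair, comparing densities on bounded sets gives joint probability $(1+o(1))P_\sigma P_\tau$. For any other pair, suppose $\tau$ separates two variables $i,j$ that share a cell and a block of $\sigma$. The vector $g_i-g_j$ is independent of the conditioning and of $N_\sigma$. Lemma 1 bounds the joint probability by $P_\sigma p^C\epsilon^\nu$, which is at most $p^{C'}P_\sigma P_\tau$ by Lemma 2. For each $\sigma$, only boundedly many $\tau$ separate no such variables. Therefore
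$$E\mathcal N^2\le\{1+o(1)+p^Ce^{-cp^{1/3}}\}(E\mathcal N)^2+C\,E\mathcal N .$$

By Chebyshev's inequality, $\mathcal N>0$ with probability tending to one. Any partition counted by $\mathcal N$ has $J\ge Tp\{H(q')-\eta\}-C\log p$. Combine this with (9), and let $\eta$, $\delta$, and $\theta$ tend to zero in that order. This proves part (1).

*Step 5: the two phases.* In the regular phase, Step 1 shows that every subsequential limit $q$ of $\widehat\sigma$ is nonsingular. Then the $\widetilde a_k$ have positive limits and $\widehat\Delta/p$ has a positive definite limit. This proves part (2).

In the singular phase, $V(\widehat\sigma)/p\le\mathcal L_{\rm reg}+o_P(1)$, so $J(\widehat\sigma)/p\ge\mathcal L_{\rm sing}-\mathcal L_{\rm reg}-o_P(1)$. Part (3) follows from $\|\widehat\Omega\|_{\mathrm S}\ge(\det\widehat\Delta)^{-1/K}$. ∎

### D. Proof of Corollary 1

Let $F_0=-\frac n2\sum_l\omega_l\log a_l$. Draw $\sigma$ from $q(x)$, and write $I(\cdot\,;\cdot)$ for mutual information. An isotropic Gaussian maximizes entropy for a given total variance, so
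$$F(q)-F_0\le I(x;\sigma)-I(x;\kappa)\le\min\{\log K-I(x;\kappa),\ H(\sigma\mid\kappa)\}. \tag{10}$$
Let $q^r$ divide $\Pr(\kappa=l\mid x)$ equally among $r_l$ classes, where $\sum_lr_l=K$. Then
$$F(q^r)=F_0,\qquad H(q^r)=H(\kappa\mid x)+\sum_l\omega_l\log r_l,$$
and $q^r$ is singular if $K>K_0$.

For part (1), take $r_l=K\omega_l$. Then $H(q^r)=\log K-I(x;\kappa)>0$. The claim follows from (10) and $T>1$.

For part (2), the constant assignment $q=\mathbf 1/K$ is singular and has $H=\log K$. It satisfies $F\ge F_0-\sum_l\omega_l|z_l-\bar z|^2/(2a)$, whereas (10) gives $\mathcal L_{\rm reg}\le F_0+\log K$.

For part (3), consider assignments with $F$ bounded below as $t\to\infty$. Pass to a subsequence on which the law of $(\kappa,\sigma)$ converges. The lower bound in (8) is uniform in $t$, so each $\pi_k\log\alpha_k$ is bounded below, and hence also above. A class of nonvanishing mass thus has bounded variance. In the limit, it draws from only one community.

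If $K>K_0$, then (10) gives $\mathcal L_{\rm reg}\le F_0+h_K+o(1)$. On the other hand, $\mathcal L_{\rm sing}\ge F_0+Th_K$, and $h_K>0$. If $K=K_0$, the classes match the communities in the limit, so $M(q)/t$ has a limit of full rank. Hence $\mathcal L_{\rm sing}\to-\infty$, while $\mathcal L_{\rm reg}\ge F_0$. ∎

### E. Proofs of Theorem 3 and Corollary 2

*Step 1: blocks cannot mix communities.* Since $\log p=o(n)$, the entries of $X^\top X/n-\Sigma$ tend to zero uniformly, and $\max_j|\varepsilon_j|^2\le2n$ with probability tending to one. Put $d_{ll'}=b_{ll}+b_{l'l'}-2b_{ll'}$, which is positive for $l\ne l'$. Uniformly over $i\ne j$,
$$|x_i-x_j|^2/n=a_{\kappa_i}+a_{\kappa_j}+d_{\kappa_i\kappa_j}+o(1). \tag{11}$$
The variance $\widetilde a_I$ is half the average of (11) over pairs in $I$. By concavity of the logarithm, $V(\sigma)\le V(\kappa)-c_\eta np$ whenever a block contains at least $\eta p$ variables from each of two communities.

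Lemma 3 and the bound $\operatorname{tr}\widetilde\Delta_\sigma\le Cp$ give $-Cn\log p\le J\le Cp$ for all partitions. Part (1) now follows from the pigeonhole principle.

If $K\ge K_0$, compare $\widehat\sigma$ with a refinement of $\kappa$, for which $V=V(\kappa)+o(np)$. We find that each block of $\widehat\sigma$ lies in one community, apart from $o(p)$ variables. We also note that $J(\kappa)=O(n\log p)$, because $\widetilde\Delta_\kappa/p$ has a positive definite limit.

*Step 2: exact recovery.* Let $K=K_0$. After relabeling, $\widehat\sigma$ differs from $\kappa$ in $o(p)$ places. On all such partitions, $\widetilde\Delta/p$ has the same positive definite limit. Moving one variable therefore changes $J$ by $o(n)$.

For a block $I\ni j$ of size $r$, we have $r\widetilde a_I=(r-2)\widetilde a_{I\setminus j}+t_j$, where $t_j$ is the average of $|x_i-x_j|^2/n$ over $i\in I\setminus j$. By (11), inserting a variable of community $l$ into block $k$ increases $-2V/n$ by
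$$\log a_k+(a_l+d_{lk})/a_k-1+o(1).$$
This equals $\log a_l+o(1)$ if $k=l$, and is at least $\log(a_l+d_{lk})+o(1)$ otherwise. Correcting a misplaced variable would thus increase $\ell$. This proves part (2).

*Step 3: the variance term.* Let $K>K_0$. Define
$$\Phi(I)=\sup_{\mu\in\mathbb R^n,\ a\ge\min_la_l/3}\ \frac12\sum_{j\in I}\Big(n-n\log a-\frac{|x_j-\mu|^2}a\Big).$$
This function is subadditive over disjoint sets. For $|I|\ge2$, equation (11) shows that the supremum is attained at $a=(1-1/|I|)\widetilde a_I$. Hence $V(\sigma)$ equals the sum of $\Phi$ over the blocks, up to $O(n)$. In particular, every refinement of $\kappa$ satisfies
$$V(\sigma)\ge V(\kappa)-O(n). \tag{12}$$

Put $\zeta_j=(|\varepsilon_j|^2-n)/\sqrt{2n}$ and $\phi_j=(\varepsilon_j,\zeta_j)\in\mathbb R^{n+1}$. Two facts hold within each community.

- The empirical second-moment matrix of the $\phi_j$ is within $o(1)$ of the identity in spectral norm. For the $\varepsilon$ block, this is the usual Gaussian singular value bound with $n=o(p)$. The cross block has mean squared norm $O(n/p)$, and the last entry obeys the law of large numbers.
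- Uniformly over unit vectors $w$, the empirical distribution function of $w^\top\phi_j$ tends to the standard normal one. Half-spaces have Vapnik–Chervonenkis dimension $n+2=o(p)$, so the empirical and population distribution functions are uniformly close. The latter converge by rotation invariance and the central limit theorem.

Consider the at most $d=KK_0$ nonempty intersections $I$ of a block of $\widehat\sigma$ with a community. Choose a $d$-dimensional subspace containing all their means $\bar\phi_I$. Let $\xi_j$ be the projection of $\phi_j$ onto it, in orthonormal coordinates. Along a subsequence, the empirical law of $(\kappa_j,\xi_j,\widehat\sigma_j)$ converges with its second moments to that of $(\kappa,\xi,\sigma)$. By the two facts, $\xi\sim N(0,I_d)$ is independent of $\kappa$.

Let $\Phi_0(I)$ be the sum defining $\Phi(I)$, evaluated at the true $(z_l,a_l)$. If $|I|=1$, then $\Phi(I)-\Phi_0(I)=O(n)$. Otherwise, with $\psi$ as in Section B,
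$$\Phi(I)-\Phi_0(I)=\frac{|I|}2\Big\{|\bar\varepsilon_I|^2+n\psi\big(1+\sqrt{2/n}\,\bar\zeta_I-|\bar\varepsilon_I|^2/n\big)\Big\}.$$
The argument of $\psi$ lies in $[1/3,2]$ by (11), and $|\bar\varepsilon_I|^2\le2n$. The right side is therefore at most $C|I||\bar\phi_I|^2\le C\sum_I|\xi_j|^2$. When $|I|=o(p)$, this is $o(p)$ by uniform integrability. When $|I|$ has order $p$, the mean $\bar\phi_I$ is bounded, and the right side equals $|I||\bar\xi_I|^2/2+o(p)$.

For an entire community, the same expression is $o(p)$, since $|\bar\phi|\to0$. Subadditivity now gives
$$\limsup\frac{V(\widehat\sigma)-V(\kappa)}p\le\vartheta:=\tfrac12E|E(\xi\mid\kappa,\sigma)|^2. \tag{13}$$

*Step 4: the determinant term.* Step 1 gives $H(\sigma\mid\kappa)\le h_K$. Use (3), the limit $T\to1$, and the maximum entropy property of the Gaussian to obtain
$$\limsup\frac{J(\widehat\sigma)}p\le H(\sigma\mid\kappa)-I(\sigma;\xi\mid\kappa)\le h_K+\frac d2\log\Big(1-\frac{2\vartheta}d\Big). \tag{14}$$
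The sum of the bounds (13) and (14) is at most $h_K$, with equality only if $\vartheta=0$.

*Step 5: the matching lower bound.* We use a second-moment argument in the manner of Turner et al. (2020). Take $(r_l)$ attaining $h_K$. Let $\mathcal F$ contain the labelings that divide each community $l$ into $r_l$ blocks of prescribed, nearly equal sizes. Then $\log|\mathcal F|=ph_K+o(p)$.

Let $v_\sigma(j)\in\mathbb R$ be the index in $\{1,\dots,r_{\kappa_j}\}$ of the block containing $j$, minus the average index in its community. Centering removes $Z$, so $Xv_\sigma=sg_\sigma$, where $g_\sigma\sim N(0,I_n)$. The scalar $s^2=\sum_ja_{\kappa_j}v_\sigma(j)^2$ has order $p$ and does not depend on $\sigma$.

The cross-covariance of $g_\sigma$ and $g_\tau$ is $\rho I_n$. For uniform $\tau\in\mathcal F$, Hoeffding's inequality gives $\Pr(|\rho|>t)\le Ce^{-cpt^2}$. Every nonzero entry of $v_\sigma\pm v_\tau$ has absolute value at least $1/p$. Hence $1-\rho^2\ge cp^{-3}$, except for at most two choices of $\tau$.

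Fix $\eta\in(0,h_K)$, and put $\epsilon=e^{-p(h_K-\eta)/n}$, which tends to zero. Let $P_0=\Pr(|g_\sigma|\le\epsilon)$. Then $P_0\ge\epsilon^ne^{-Cn\log n}$, so $|\mathcal F|P_0\to\infty$. Bounding the joint density by its maximum gives
$$\Pr(|g_\sigma|\le\epsilon,\ |g_\tau|\le\epsilon)\le e^{\epsilon^2}(1-\rho^2)^{-n/2}P_0^2 .$$
Split the nonexceptional $\tau$ at $|\rho|=1/2$. Their contribution to the average of $(1-\rho^2)^{-n/2}$ is at most
$$Ee^{n\rho^2}+Ce^{-cp}p^{Cn}=1+o(1).$$

By Chebyshev's inequality, with probability tending to one, some $\sigma\in\mathcal F$ has $|g_\sigma|\le\epsilon$. Its matrix $\widetilde\Delta_\sigma$ has an eigenvalue at most $|Xv_\sigma|^2/(n|v_\sigma|^2)\le C\epsilon^2$. Thus $J(\sigma)\ge p(h_K-\eta)-Cn\log p$.

Together with (12), this gives $\ell(\widehat\sigma)-\ell(\kappa)\ge p\{h_K-o_P(1)\}$. Comparison with (13) and (14) forces $\vartheta=0$ and $J(\widehat\sigma)/p\to h_K$. This proves part (3). ∎

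For Corollary 2, part (1) excludes underfitting. Since $\log r\le(r-1)\log2$ for positive integers $r$, we have $h_K\le(K-K_0)\lambda_*$, with equality at $K=K_0+1$. Also, $h_K$ is strictly increasing in $K$. The three assertions follow from parts (2) and (3). ∎
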